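# Monte-Carlo Planning Under a Shared Model Mismatch: The Minimax Rate Is $n^{-1/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Monte Carlo Tree Search protects a planner against an adversary who may choose a different model error at every node. In many applications the simulator is wrong in only one way: its noise has the wrong distribution, and the same error recurs in every state and at every step. We determine the cost of planning against such a shared mismatch, measured in chi-squared divergence, with no assumption on the dynamics or the number of states. For every positive radius and every depth $H$, estimating the robust value or acting near-optimally to accuracy $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-2\min\{H,3\}})$ simulator calls. From depth three onward, the minimax error after $n$ calls is therefore $n^{-1/6}$ up to logarithms, compared with $n^{-1/2}$ without robustness. The upper bound is attained by a tree search that needs no robust Bellman equation. The lower bound holds for all adaptive algorithms.

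## 1 Introduction

Monte-Carlo planners choose actions by calling a simulator, and their cost need not grow with the number of states (Kearns et al., 2002). Since simulators are imperfect, Dam et al. (2025) placed a distributionally robust backup inside Monte Carlo Tree Search (MCTS). They report an $O(n^{-1/2})$ rate at the root, with instance-dependent constants, and conclude that robustness need not slow a search down. They also call for less conservative formulations.

The conservatism comes from *rectangularity*: the adversary selects a separate model for every state and action. Their experiments test a different mismatch. One noise law is changed throughout the environment, namely the gambler's coin, the slip on the frozen lake, or the price move under the option.

The difference matters. Consider a gamble that pays 1 when two tosses of a nominally fair coin agree. It is worth at least $1/2$ for every real coin. A rectangular adversary with chi-squared radius 1 makes it worthless, by choosing the second coin after seeing the first toss.

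We therefore let the adversary choose a single noise law, shared by all states and steps. Dynamic programming then fails, the adversary's problem is non-convex, and a good policy must randomize and learn during the episode. This raises the following questions:

> *Can search handle a shared mismatch at a cost independent of the size of the problem? If so, is robustness still free?*

**Contributions.** We answer both questions up to logarithmic factors.

- **Robust search algorithm.** We give a planner for shared chi-squared ambiguity whose cost depends neither on the number of states nor on the number of noise values. To our knowledge, it is the first such planner.
- **Non-asymptotic guarantees.** It estimates the robust value, and implements an $\varepsilon$-optimal robust policy, with $\widetilde O(\varepsilon^{-2\min\{H,3\}})$ calls. The exponent stops growing at six.
- **Matching lower bound.** No algorithm has a smaller exponent, at any depth or any positive radius. At radius zero, $\widetilde O(\varepsilon^{-2})$ calls suffice at every depth.

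## 2 Related Works

**Robust RL.** Rectangular robust MDPs go back to Iyengar (2005) and Nilim and El Ghaoui (2005). Non-rectangular ones are computationally hard (Wiesemann et al., 2013). Wang et al. (2024) bound the number of noise samples needed for robust control with known dynamics and a robust Bellman equation. Shared i.i.d. ambiguity without sequential decisions is studied by Ghosh and Lam (2019) and Kharitenko et al. (2025). Ghosh and Lam also reweight sampled support points, and prove a one-sided guarantee for doing so.

**Search-based robust planning.** Dam et al. (2025), Shazman et al. (2025) and Massas and Indelman (2026) assume rectangularity. Shazman et al. obtain a cost free of the number of states and name the removal of rectangularity as future work. The closest algorithm to ours is that of Sharma et al. (2019), in which tree search responds to an adversarial prior on finitely many given models. We use the same game structure, with exponential weights (Freund and Schapire, 1999). The responses use multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023; Beck et al., 2025), and Lemma 2 is a standard instance of that method.

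**Subsampling and query lower bounds.** The optimum of a dense constraint satisfaction problem can be estimated from a few sampled variables (Alon et al., 2003). It was recently shown that $O(\varepsilon^{-2})$ variables suffice (Bender and Krauthgamer, 2026; Bei and Wu, 2026; He, 2026). Lemma 1 is an analogue for chi-squared reweightings. For Max-Cut these results give $O(\varepsilon^{-4})$ queries, and He proves a cubic adaptive lower bound. Our lower bound uses the moment matching of Lepski et al. (1999) and Cai and Low (2011), and a Hadamard coupling reminiscent of Forrelation (Aaronson and Ambainis, 2015).

## 3 Preliminaries

There is an arbitrary state space with initial state $s_1$, a set $\mathcal A$ of $A\ge2$ actions, and a depth $H$. All randomness comes from disturbances in a finite set $\Xi$ of arbitrary size, such as the simulator's seeds. At step $h$ the agent chooses $a_h$, observes $\xi_h$, and obtains
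$$(r_h,s_{h+1})=\mathrm{Sim}_h(s_h,a_h,\xi_h).$$
One evaluation of this map is a *call*. The return $R(a_{1:H},\xi_{1:H})=\sum_h r_h$ lies in $[0,1]$. Discounts and leaf values can be absorbed into the rewards.

Constants $c,C>0$ depend only on $H$, $A$ and the radius $\rho$ below, and may change from line to line. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of logarithms. We write $Pg$ for the mean of $g$ under $P$, $\|g\|_P$ for its $L^2(P)$ norm, and $\mathrm{TV}$ for total variation distance.

### 3.1 Value Functions and Policies

Policies may be randomized and history-dependent. We identify a policy with the laws $\pi(a_{1:h}\,\|\,\xi_{<h})$ of its first $h$ actions along each disturbance sequence. Mixtures of policies are then policies. Set
$$G_\pi(\xi_{1:H})=\sum_{a_{1:H}}\pi(a_{1:H}\|\xi_{<H})\,R(a_{1:H},\xi_{1:H}),\qquad J(\pi,Q)=Q^{\otimes H}G_\pi .$$
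For a prior $\Pi$ on disturbance laws, put $J(\pi,\Pi)=\mathbb E_{Q\sim\Pi}J(\pi,Q)$.

### 3.2 Conceptualization of Robustness

Let $P^o$ be the nominal disturbance law and $K=1+\rho$. The chi-squared ball of radius $\rho$ and its one-step robust operator are
$$\mathcal B(P)=\{wP:\ w\ge0,\ Pw=1,\ Pw^2\le K\},\qquad \sigma_P(g)=\min_{Q\in\mathcal B(P)}Qg .$$
The real disturbances are i.i.d. from one unknown $Q\in\mathcal B(P^o)$. This perturbs both transitions and rewards.

## 4 Main Problem Formulation

**Robust value.** The target is $V(P^o)$, where
$$V(P)=\max_\pi\min_{Q\in\mathcal B(P)}J(\pi,Q).$$

**Performance measure.** An algorithm knows $\mathcal A,H,\rho,\Xi,P^o$ and $s_1$. It learns about $\mathrm{Sim}$ only through calls, which it may choose adaptively.

- An *$\varepsilon$-accurate estimator* outputs $\widehat V$ with $\mathbb E|\widehat V-V(P^o)|\le\varepsilon$ on every instance.
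- An *$\varepsilon$-optimal planner* makes calls before choosing each real action. On every instance, the policy $\pi$ that it induces satisfies $J(\pi,Q)\ge V(P^o)-\varepsilon$ for all $Q\in\mathcal B(P^o)$.

The cost of an algorithm is the supremum of its expected number of calls over instances and real laws. Let $N_{\rm val}(\varepsilon)$ and $N_{\rm plan}(\varepsilon)$ be the infimal costs of the two tasks.

**Choice of divergence.** The other sets considered by Dam et al. admit no polynomial bound of this kind, even for $H=1$. Let $P^o$ be uniform on $N$ points, and let the return be 1 except possibly at one hidden point, where it is 0. Detecting that point takes $\Omega(N)$ calls. It lowers the value by a constant under total variation, or under the Wasserstein distance of the discrete metric. Under Kullback–Leibler ambiguity it lowers the value by order $1/\log N$.

## 5 Algorithm Description

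The algorithm draws $m$ disturbances, called *scenarios*, and reuses them at every node. It solves the game for their empirical law $\widehat P$ to a tolerance $\tau\in(0,1/2]$. It only simulates rollouts from $s_1$, and it only needs to sample from $P^o$.

> **Algorithm 1: Shared-Robust-Search**
>
> **Respond**$(\Pi,\text{history})$. Estimate the Bayes-optimal action values under $\Pi$ by multilevel rollouts (Appendix B.2), and return the best action. Call the resulting policy $\pi_\Pi$.
>
> **Solve**$(\widehat P)$. Let $\mathcal N$ be a maximal subset of $\mathcal B(\widehat P)$ with pairwise TV distances above $\tau/H$. Put $\lambda=\tau/K^H$ and $T=\lceil 2K^Hm\tau^{-2}\log(1+H/\tau)\rceil$. For $t=1,\dots,T$:
> 1. Set $\Pi_t(Q)\propto\exp(-\lambda\sum_{j<t}\ell_j(Q))$ on $\mathcal N$.
> 2. Draw $\xi_{1:H}\sim\widehat P^{\otimes H}$ and roll out $\pi_{\Pi_t}$, obtaining a return $R_t$.
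> 3. Set $\ell_t(Q)=R_t\prod_h Q(\xi_h)/\widehat P(\xi_h)$ for all $Q\in\mathcal N$.
>
> Return $\widehat V=T^{-1}\sum_t\Pi_t\ell_t$ and the policy $\pi_{\Pi_t}$ for a uniformly random $t$. If $H\le2$, instead read the whole scenario tree and return $V(\widehat P)$ and an optimal policy.
>
> **Estimate.** Draw $X_1,\dots,X_m\sim P^o$ and return the value given by Solve for their empirical law.
>
> **Act**$(a_{<h},\xi_{<h})$. Make at most $\lceil\sqrt m\rceil$ independent trials:
> 1. Set $X_{<h}=\xi_{<h}$, draw $X_h,\dots,X_m\sim P^o$, and run Solve on the empirical law.
> 2. Run the returned policy along $\xi_{<h}$ to get $a'_{1:h}$. If $a'_{<h}=a_{<h}$, return $a'_h$.
>
> If all trials fail, return a fixed action.

**Value backup.** Through importance weights, one rollout updates every candidate law. No minimization takes place inside the tree.

**Action selection.** A real disturbance is usually not among the scenarios, so Act inserts it. The robust problem is not time-consistent, so solving afresh from the current state would be incorrect. Act solves from the root and conditions on the actions already taken.

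We write $\pi^{\widehat P}$ for the policy returned by Solve, averaged over its internal randomness. It depends on the scenarios only through $\widehat P$.

## 6 Theoretical Results

### 6.1 The Scenario Game

Throughout, $\rho>0$ and $m\ge2H$, and $\widehat P$ is the empirical law of $m$ independent draws from $P^o$. The following lemmas are proved in Appendix B.

**Lemma 1 (The adversary cannot overfit).** $\mathbb E\big(V(P^o)-V(\widehat P)\big)_+\le Cm^{-1/2}\log^{3/2}(2m)$.

**Lemma 2 (Search against a prior).** Respond uses $\widetilde O(\tau^{-2})$ calls, and $J(\pi_\Pi,\Pi)\ge\max_\pi J(\pi,\Pi)-\tau$ for every finitely supported $\Pi$.

**Lemma 3 (Solving the scenario game).** For each fixed $\widehat P$,
$$\mathbb E|\widehat V-V(\widehat P)|\le5\tau,\qquad \min_{Q\in\mathcal B(\widehat P)}J(\pi^{\widehat P},Q)\ge V(\widehat P)-3\tau .$$
Running Solve and then its policy along one path takes $\widetilde O(m\tau^{-4})$ calls if $H\ge3$, and $O(m^H)$ calls if $H\le2$.

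**Lemma 4 (Transfer to the real system).** Under every $Q\in\mathcal B(P^o)$, Act makes at most $C$ trials in expectation. Its policy $\bar\pi$ satisfies
$$J(\bar\pi,Q)\ge\mathbb EV(\widehat P)-3\tau-Cm^{-1/2}\log(2m).$$

### 6.2 Main Convergence Results

**Theorem 1 (Upper bound).** For all $H\ge1$, $A\ge2$, $\rho>0$ and $\varepsilon\in(0,1/2]$,
$$\max\{N_{\rm val}(\varepsilon),N_{\rm plan}(\varepsilon)\}\le C\,\varepsilon^{-2\min\{H,3\}}\log^C(2/\varepsilon).$$

*Proof.* Take $\tau=\varepsilon/11$ and $m=\lceil C\varepsilon^{-2}\log^3(2/\varepsilon)\rceil$, so that the terms involving $m$ in Lemmas 1 and 4 are at most $\tau$. Since $\bar\pi$ is a policy,
$$V(P^o)\ge\min_{Q\in\mathcal B(P^o)}J(\bar\pi,Q)\ge\mathbb EV(\widehat P)-4\tau\ge V(P^o)-5\tau .$$
Thus Act is $\varepsilon$-optimal. The same chain, Lemma 1 and the identity $|x|=x+2(-x)_+$ give $\mathbb E|V(\widehat P)-V(P^o)|\le6\tau$. By Lemma 3, Estimate has error at most $11\tau$. The costs follow from Lemmas 3 and 4. ∎

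**Theorem 2 (Lower bound).** For all $H\ge1$, $A\ge2$, $\rho>0$ and all sufficiently small $\varepsilon$,
$$\min\{N_{\rm val}(\varepsilon),N_{\rm plan}(\varepsilon)\}\ge c\,\varepsilon^{-2\min\{H,3\}}\log^{-66}(1/\varepsilon).$$

*Proof sketch (full proof in Appendix C).* Let $H\ge 3$ and $d\approx\varepsilon^{-2}$. The first two disturbances select a cell in one of two $d\times d$ tables, and the agent bets on the third disturbance. The cells of the first table have unknown biases of size about $\varepsilon$.

By randomizing its law, the adversary can cancel all these biases. A known payoff term forces it, in doing so, to write their Hadamard transform into the second table, where the agent collects it. The robust value therefore encodes the $\ell_1$ norm of the transform.

Each coefficient of the transform shifts the mean of a call by only about $d^{-3/2}$, whichever cell is queried. Adaptivity does not help, and moment matching shows that about $d^3$ calls are needed. ∎

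**Remark 1.** At $\rho=0$, the procedure of Lemma 2 with $\Pi=\delta_{P^o}$ solves both tasks with $\widetilde O(\varepsilon^{-2})$ calls. The larger exponent is therefore caused by robustness. There is no conflict with Dam et al., whose rate concerns a fixed rectangular instance.

**Remark 2.** The theorems count simulator calls. The running time of Solve is exponential in $m$. The constants grow at least exponentially with $H$, as they must even without robustness (Kearns et al., 2002). We have not optimized the logarithms.

## 7 Conclusions

Search can plan against a shared chi-squared mismatch at a cost independent of the size of the problem. The optimal accuracy exponent is two at depth one, four at depth two, and six at every greater depth. The sharp dependence on depth remains open, as does the case in which the agent does not observe the disturbances.

## Appendix A. Useful Technical Results

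**Fact 1 (Duality; Duchi and Namkoong, 2021, Lemma 1).**
$$\sigma_P(g)=\sup_{\eta}\big\{\eta-\sqrt K\,\|(\eta-g)_+\|_P\big\}.$$
In particular, $\sigma_P(g)$ is convex in $P$. For $0\le g\le1$ we may restrict $\eta$ to $[0,\bar\eta]$, where $\bar\eta=\sqrt K/(\sqrt K-1)$. Indeed, the objective is zero at $\eta=0$ and negative outside this interval.

**Fact 2 (Dudley's bound; see Srebro et al., 2010).** Let $\mathcal U\subset\mathbb R^m$ have norms at most $b$, with $b\ge1$, and covering numbers $N(\delta)$ in the root-mean-square norm. For independent uniform signs $\gamma_i$,
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1m\sum_i\gamma_iu_i\Big|\le \frac C{\sqrt m}\Big(1+\int_{m^{-1/2}}^b\sqrt{\log 2N(\delta)}\,d\delta\Big).$$

**Fact 3 (Exponential weights).** For nonnegative losses and every $Q\in\mathcal N$,
$$\sum_t\Pi_t\ell_t\le\sum_t\ell_t(Q)+\frac{\log|\mathcal N|}\lambda+\frac\lambda2\sum_t\Pi_t\ell_t^2 .$$
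This follows by applying $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the total weight.

**Fact 4 (Moment matching; Cai and Low, 2011, Lemma 1, with Bernstein's theorem).** For every even $k\ge2$ there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and with $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/k$.

**Fact 5 (Vershynin, 2018, Theorem 4.4.5).** A $d\times d$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$.

## Appendix B. Convergence of Shared-Robust-Search

Write $P=P^o$.

### B.1 Proof of Lemma 1

**Step 1: reduction to the one-step operator.** Fix a policy $\pi$ attaining $V(P)$. For $\zeta\in\Xi^{H-1}$ and a law $\nu$ on $\Xi^{H-1}$, define functions from $\Xi$ to $[0,1]$ by
$$g_\zeta(x)=\frac1H\sum_{h=1}^HG_\pi(\zeta_{1:h-1},x,\zeta_{h:H-1}),\qquad g_\nu=\mathbb E_{\zeta\sim\nu}\,g_\zeta .$$
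Let $Q'$ minimize $J(\pi,\cdot)$ over $\mathcal B(\widehat P)$. For $Q\in\mathcal B(P)$ put
$$\nu(Q)=\int_0^1\big((1-t)Q'+tQ\big)^{\otimes(H-1)}dt .$$
Differentiating along the segment gives $J(\pi,Q)-J(\pi,Q')=H(Q-Q')g_{\nu(Q)}$.

Map $Q$ to the Euclidean projection of $Q-g_{\nu(Q)}\in\mathbb R^\Xi$ onto the compact convex set $\mathcal B(P)$. This map is continuous, so it has a fixed point $Q$ by Brouwer's theorem. With $\nu=\nu(Q)$, the fixed-point condition says that $Qg_\nu=\sigma_P(g_\nu)$. Hence
$$V(P)-V(\widehat P)\le J(\pi,Q)-J(\pi,Q')\le H\big(\sigma_P(g_\nu)-\sigma_{\widehat P}(g_\nu)\big).\tag{1}$$

**Step 2: symmetrization.** Let $\widehat P'$ be the empirical law of an independent sample $X'_1,\dots,X'_m$. Put $\bar P=(P+\widehat P+\widehat P')/3$ and $\mu=\bar P^{\otimes(H-1)}$.

By Jensen's inequality, $\mathrm{KL}(Q\|P)$ and $\mathrm{KL}(Q'\|\widehat P)$ are at most $\log K$. Both laws are thus within divergence $\log(3K)$ of $\bar P$. Convexity and tensorization give $\mathrm{KL}(\nu\|\mu)\le D:=H\log(3K)$. Define
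$$\mathcal H=\{(\eta-g_{\nu'})_+:\ 0\le\eta\le\bar\eta,\ \mathrm{KL}(\nu'\|\mu)\le D\}.$$
By convexity, $\sigma_P(g_\nu)\le\mathbb E_{X'}\sigma_{\widehat P'}(g_\nu)$. Since $0\in\mathcal H$, (1) and Fact 1 yield
$$\mathbb E\big(V(P)-V(\widehat P)\big)_+\le H\sqrt K\ \mathbb E\sup_{\phi\in\mathcal H}\big(\|\phi\|_{\widehat P}-\|\phi\|_{\widehat P'}\big).\tag{2}$$

Let $\widetilde P=(\widehat P+\widehat P')/2$. Let $r$ range over the values $2^{-j}\bar\eta$ with $0\le j\le\lceil\log_2m\rceil$, and put
$$\mathcal F=\{\phi^2/r:\ \phi\in\mathcal H,\ \|\phi\|_{\widetilde P}\le r\}.$$
Members of $\mathcal F$ have $L^2(\widetilde P)$ norm at most $\bar\eta$. Given $\phi$, take the least admissible $r$. Either $r\le\bar\eta/m$, or $\|\phi\|_{\widehat P}+\|\phi\|_{\widehat P'}\ge r/2$. By the difference of squares, the supremum in (2) is at most
$$C/m+2\sup_{f\in\mathcal F}|(\widehat P-\widehat P')f| .$$
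Swapping $X_i$ with $X_i'$ leaves $\mathcal F$ unchanged. The last supremum therefore has the same mean as
$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\gamma_i\big(f(X_i)-f(X'_i)\big)\Big|.\tag{3}$$

**Step 3: entropy.** We follow ideas of Zhang (2002) and Srebro et al. (2010). Fix both samples and $\delta\in(0,1]$, and use the supremum distance on the $2m$ points. Suppose $g_{\nu_1},\dots,g_{\nu_L}$ are pairwise more than $\delta$ apart, with $\mathrm{KL}(\nu_l\|\mu)\le D$.

Let $k=\lceil2\delta^{-2}\log(8m)\rceil$. Let $E_l$ be the set of $(\zeta_1,\dots,\zeta_k)$ for which $k^{-1}\sum_jg_{\zeta_j}$ is within $\delta/2$ of $g_{\nu_l}$. These sets are disjoint, and Hoeffding's inequality gives $\nu_l^{\otimes k}(E_l)\ge1/2$. By data processing,
$$kD\ge\tfrac12\log\big(1/\mu^{\otimes k}(E_l)\big)-\log2 .$$
Consequently $L\le4e^{2kD}$.

Adding a grid for $\eta$, we can split $\mathcal H$ into $\exp(C\delta^{-2}\log 2m)$ cells of diameter at most $4\delta$. If $\phi,\phi'$ share a cell and have norms at most $r$, then $\|(\phi^2-\phi'^2)/r\|_{\widetilde P}\le8\delta$. There are $O(\log 2m)$ values of $r$. The vectors in (3) thus have $\log N(\delta)\le C\delta^{-2}\log(2m)$ at all relevant scales, and Fact 2 finishes the proof. ∎

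### B.2 Proof of Lemma 2

Under $\Pi$, the disturbance sequence has the known law $\mathbb E_{Q\sim\Pi}Q^{\otimes H}$. After a history of probability zero, let its conditional law be any fixed member of the support of $\Pi$.

Put $W=R$ on complete histories. On shorter histories, let $q(a)$ be the conditional mean of $W$ after action $a$ and the next disturbance, and put $W=\max_aq(a)$. At the root, $W=\max_\pi J(\pi,\Pi)$.

We show by backward induction that each $q(a)$ and $W$ can be estimated with root-mean-square error $\delta$ using $\widetilde O(\delta^{-2})$ calls. On a complete history, $H$ calls give $W$ exactly.

Suppose the next depth has estimators $\widehat W_l$ with error $2^{-l}$ and cost $\widetilde O(4^l)$, where $\widehat W_0=0$. Let $L=\lceil\log_2(2/\delta)\rceil$. For each $l=1,\dots,L$, average $\lceil12L4^{-l}\delta^{-2}\rceil$ independent copies of $\widehat W_l-\widehat W_{l-1}$. Within a copy, evaluate both terms at the same freshly drawn next disturbance. Estimate $q(a)$ by the sum of these averages.

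The bias is at most $2^{-L}\le\delta/2$. Each copy has second moment at most $9\cdot4^{-l}$, so the variance is at most $3\delta^2/4$. The cost is $\widetilde O(\delta^{-2})$. To estimate $W$, estimate every $q(a)$ to error $\delta/\sqrt A$ and take the maximum. This completes the induction.

Respond estimates each $q(a)$ to error $\tau/(2H\sqrt A)$. Its action $a_h$ satisfies
$$\mathbb E[W-q(a_h)]\le2\,\mathbb E\max_a|\widehat q(a)-q(a)|\le\tau/H .$$
Summing over $h$ proves the lemma. ∎

### B.3 Proof of Lemma 3

The case $H\le2$ is immediate, so let $H\ge3$. A volume comparison in $\ell_1$ gives $|\mathcal N|\le(1+H/\tau)^m$. Given the past, $\ell_t(Q)$ has mean $J(\pi_{\Pi_t},Q)$ and second moment at most $K^H$.

Put $Z=T^{-1}\sum_tJ(\pi_{\Pi_t},\Pi_t)$. Each $\Pi_t$ is supported in $\mathcal B(\widehat P)$, so Lemma 2 gives $Z\ge V(\widehat P)-\tau$ surely.

Taking expectations in Fact 3 gives $\mathbb EZ\le J(\pi^{\widehat P},Q)+\tau$ for every $Q\in\mathcal N$. Since $J(\pi,\cdot)$ is $H$-Lipschitz in TV,
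$$V(\widehat P)-\tau\le\mathbb EZ\le\min_{Q\in\mathcal B(\widehat P)}J(\pi^{\widehat P},Q)+2\tau\le V(\widehat P)+2\tau .$$
This proves the policy bound. Together with the sure lower bound on $Z$, it also gives $\mathbb E|Z-V(\widehat P)|\le4\tau$.

Finally, $\widehat V-Z$ is an average of martingale differences, so $\mathbb E|\widehat V-Z|\le\sqrt{K^H/T}\le\tau$. Each of the $T=\widetilde O(m\tau^{-2})$ rounds costs $\widetilde O(\tau^{-2})$ calls. ∎

### B.4 Proof of Lemma 4

Fix $Q=wP\in\mathcal B(P)$. With $X_1,\dots,X_m$ i.i.d. from $P$, define laws on $\mathcal A^h$ by
$$y_h=\mathbb E\big[\pi^{\widehat P}(\cdot\|\xi_{<h})\mid X_{<h}=\xi_{<h}\big],\qquad y_h^+=\mathbb E\big[\pi^{\widehat P}(\cdot\|\xi_{<h})\mid X_{\le h}=\xi_{\le h}\big].$$
A trial at step $h$ samples from $y_h$. The marginal of $y_h$ on $a_{<h}$ is $y^+_{h-1}$, where $y_0^+$ is the law of the empty sequence.

**Step 1: one scenario has little influence.** We use an individual-sample information bound, as in Bu et al. (2020). Condition on $X_{<h}=\xi_{<h}$ and draw $Y\sim\pi^{\widehat P}(\cdot\|\xi_{<h})$. Independence of the scenarios gives $\sum_{i\ge h}I(Y;X_i)\le h\log A$, and the terms are equal by symmetry. The Cauchy–Schwarz and Pinsker inequalities give
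$$\mathbb E_{\xi_h\sim Q}\mathrm{TV}(y_h,y_h^+)\le\sqrt{\frac{Kh\log A}{2(m-h+1)}}\le\frac C{\sqrt m}.\tag{4}$$

**Step 2: rejection sampling.** Let $L=\lceil\sqrt m\rceil$ and
$$\delta_h=\mathbb E_{\xi\sim Q^{\otimes H}}\mathrm{TV}\big(\bar\pi(\cdot\|\xi_{<h}),y_h^+\big),\qquad\delta_0=0 .$$
Suppose the past actions had law $y^+_{h-1}$. All trials would then fail with probability
$$\sum_ay^+_{h-1}(a)\big(1-y^+_{h-1}(a)\big)^L\le A^H/L .$$
The first $h$ actions would have a law within $A^H/L$ of $y_h$, and the expected number of trials would be at most $A^H$.

Comparing with the actual law of the past actions and using (4), we get $\delta_h\le\delta_{h-1}+C/\sqrt m$. Hence $\delta_h\le C/\sqrt m$ for all $h$. The expected number of trials at step $h$ is at most $A^H+L\delta_{h-1}\le C$. Moreover,
$$J(\bar\pi,Q)\ge\mathbb E\Big[G_{\pi^{\widehat P}}(X_{1:H})\prod_{h\le H}w(X_h)\Big]-\frac C{\sqrt m}.\tag{5}$$

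**Step 3: making the weights feasible.** Let $\varphi$ and $\widehat\varphi$ be the nonincreasing rearrangements on $[0,1]$ of $w$ under $P$ and $\widehat P$. If $w(X_i)$ has rank $j$ in decreasing order, with ties broken by index, set $v_i=m\int_{(j-1)/m}^{j/m}\varphi$.

By Jensen's inequality, $Q_v=m^{-1}\sum_iv_i\delta_{X_i}$ belongs to $\mathcal B(\widehat P)$, and
$$\theta:=\frac1m\sum_i\big(v_i-w(X_i)\big)_+\le\int_0^1(\varphi-\widehat\varphi)_+=\int_0^\infty\big(P(w>t)-\widehat P(w>t)\big)_+dt .$$
Since $p_t:=P(w>t)\le\min\{1,K/t^2\}$,
$$\mathbb E\theta\le\int_0^\infty\min\{p_t,\sqrt{p_t/m}\}\,dt\le Cm^{-1/2}\log(2m).$$

By symmetry, the expectation in (5) is at least the expectation of
$$m^{-H}\sum_{i_1,\dots,i_H\text{ distinct}}G_{\pi^{\widehat P}}(X_{i_1},\dots,X_{i_H})\prod_h\min\{v_{i_h},w(X_{i_h})\}.$$
Replacing each minimum by $v_{i_h}$ adds at most $H\theta$. Including tuples with repeated indices then adds at most $\binom H2K/m$. The result is $J(\pi^{\widehat P},Q_v)$, which is at least $V(\widehat P)-3\tau$ by Lemma 3. Substituting in (5) proves the lemma. ∎

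## Appendix C. Proof of Theorem 2

### C.1 Reduction to Testing

We construct two priors on instances, with a common $(\Xi,P^o)$, in which the first action has no effect. For some $v$, $\Delta$ and $n$ they have the following properties.

1. With probability $1-o(1)$, the value is at most $v-\Delta$ under prior 0 and at least $v+\Delta$ under prior 1.
2. For any test making at most $n$ calls, the acceptance probabilities under the two priors differ by at most $1/2$.

Now let one first action end the episode with return $v$, and suppose $\varepsilon\le\Delta/20$. On the instances in property 1, an $\varepsilon$-optimal planner makes the wrong choice between stopping and continuing with probability at most $1/20$. An $\varepsilon$-accurate estimate falls on the wrong side of $v+\Delta/2$ with probability at most $1/10$.

If either algorithm had cost at most $n/10$, halting it after $n$ calls would give a test with error at most $1/5+o(1)$ under each prior. This contradicts property 2. Hence $N_{\rm val}(\varepsilon)$ and $N_{\rm plan}(\varepsilon)$ are both at least $n/10$.

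In all our instances, states are histories and the only reward is paid at step $\min\{H,3\}$. Sections C.2–C.4 treat $H\ge3$.

### C.2 The Hard Instances

Let $d=4^j$ be large and put $\kappa=1/\log d$. Define $F=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes j}$. This matrix is symmetric, satisfies $F^2=I$, and has entries $\pm d^{-1/2}$. The $d$ Walsh vectors form an orthogonal basis $\mathcal W\subset\{\pm1\}^d$, and $Fu=\pm u$ for each $u\in\mathcal W$.

We write $\operatorname{avg}$ for a uniform average and $\|\cdot\|$ for the root-mean-square norm of an array.

**Disturbances.** There are six blocks, each of nominal mass $1/6$.

- Blocks $b=1,\dots,4$ are uniform on points $(b,x,\omega)$ with $x\in[d]$ and $\omega=\pm1$.
- Block 5 is uniform on points $(5,z,\omega)$ with $z\in[N]$ and $\omega=\pm1$, where $N$ is chosen below.
- Block 6 has two points, of masses $\rho/(1+6\rho)$ and $1/(6+36\rho)$.

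Let $\psi$ equal $-1/\sqrt\rho$ and $6\sqrt\rho$ on these last two points, and zero elsewhere. Then $P^o\psi=0$ and $P^o\psi^2=1$.

On blocks $b\le5$, split any function into even and odd parts, $f(b,x,\omega)=e_b(x)+\omega\,o_b(x)$, and put $o_0=\operatorname{avg}_zo_5(z)$. Let $\mathcal E\subset L^2(P^o)$ be the subspace defined by
$$e_1=\dots=e_5=0,\qquad o_3=Fo_1,\qquad o_4=Fo_2,\qquad o_5\equiv o_0,\qquad f\propto\psi\text{ on block 6}.$$

**The coupling payoff.** Define a symmetric kernel $M$ as follows.

- $M((b,x,\omega),(b+2,y,\omega'))=6d\,\omega\omega'F_{xy}$ for $b=1,2$.
- $M=6\omega\omega'$ on pairs from block 5.
- $M=\psi\otimes\psi$ on pairs from block 6.
- $M=0$ on all remaining pairs.

Then $|M|\le C\sqrt d$. As an operator on $L^2(P^o)$, $M$ annihilates the even parts. It maps $(o_b,o_{b+2})$ to $(Fo_{b+2},Fo_b)$ for $b=1,2$, replaces $o_5$ by its mean, and projects onto $\psi$ in block 6. Thus $M1=0$, the eigenvalues lie in $\{-1,0,1\}$, and the eigenspace for $1$ is $\mathcal E$.

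Let $Q=(1+f)P^o\in\mathcal B(P^o)$, and let $r\le\sqrt\rho$ be the $L^2(P^o)$ distance from $f$ to $\mathcal E$. It follows that
$$Q^{\otimes2}M=\langle f,Mf\rangle\le\rho-r^2,\tag{6}$$
with $Q^{\otimes2}M=\rho$ when $f\in\mathcal E$ and $P^of^2=\rho$. Also,
$$\|e_b\|\le Cr,\qquad\|o_3-Fo_1\|+\|o_4-Fo_2\|\le Cr,\qquad\|o_b\|\le C .\tag{7}$$
The first two bounds hold because the arrays involved are bounded linear images of $f$ that vanish on $\mathcal E$.

**The hidden data.** Take $\nu_0,\nu_1$ from Fact 4 with $k=2\lceil\log d\rceil$. Under prior $i$, the $d\times d$ matrix $\beta$ has i.i.d. entries with law $\nu_i$. Put
$$\Theta=\kappa^3d^{-1/2}F\beta F,\qquad\Sigma=\operatorname{sgn}\beta,\qquad\bar\beta=\operatorname{avg}|\beta_{xy}| .$$
Given $\beta$, draw independent signs $Y_{xyz}$ with mean $\Theta_{xy}$, clipped to $[-1,1]$ if necessary. The table $Y$ is a fixed part of the instance.

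**The bet.** Label each action by a sign, using both signs, and let $a$ be the sign of $a_3$. For $\xi_3=(5,z,\omega_3)$, put
$$B=\begin{cases}Y_{xyz}-\omega_1\omega_2\omega_3&\text{if }\xi_1=(1,x,\omega_1),\ \xi_2=(2,y,\omega_2),\\ \kappa\,\omega_1\omega_2\omega_3&\text{if }\xi_1=(3,x,\omega_1),\ \xi_2=(4,y,\omega_2).\end{cases}$$
In all other cases $B=0$. The score and the return are
$$S=\sqrt d\,aB-\kappa^{-6}M(\xi_1,\xi_2),\qquad R=\tfrac12+c_0\kappa^6d^{-1/2}S ,$$
where the constant $c_0$ is small enough that $R\in[0,1]$. Each call reveals at most one entry of $Y$.

**Typical instances.** Put $Z_{xyz}=Y_{xyz}-\Theta_{xy}$. Under either prior, the following hold with probability $1-o(1)$.

- **(T1)** All entries of $F\beta F$, $F\Sigma F$, $\beta u/\sqrt d$ and $F\beta u/\sqrt d$, for $u\in\mathcal W$, are at most $4\sqrt{\log d}$ in absolute value. In particular, no clipping occurs.
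- **(T2)** $\|\Sigma\|_{\rm op}\le C\sqrt d$ and $|\bar\beta-\int|t|\,d\nu_i|\le\kappa^2$.
- **(T3)** $|\operatorname{avg}_zZ_{xyz}|\le1/d$ for all $x,y$. Moreover, $\operatorname{avg}_z(\sum_{x,y}p_{xy}Z_{xyz})^2\le2\sum_{x,y}p_{xy}^2$ for every array $p$.

Each entry in (T1) is a linear form, with coefficients of Euclidean norm one, in independent centered variables bounded by one. Hoeffding's inequality and a union bound therefore give (T1). Fact 5 and Hoeffding's inequality give (T2).

Given $\beta$ satisfying (T1), the vectors $(Z_{xyz})_{x,y}$ are i.i.d. in $z$, bounded and centered, with diagonal covariance at most $I$. So (T3) follows from the law of large numbers, uniformly in $\beta$, once $N$ is large enough in terms of $d$.

### C.3 The Robust Value

**Lemma 5.** On typical instances,
$$\max_\pi\min_{Q\in\mathcal B(P^o)}\mathbb E S=-\kappa^{-6}\rho+\kappa^4\bar\beta/216+O(\kappa^6).$$

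*Proof.* **A prior for the adversary.** Draw $u\in\mathcal W$ and signs $\gamma_1,\gamma_2$ uniformly and independently. Define $f\in\mathcal E$ by
$$o_3=\kappa\gamma_1\beta u/\sqrt d,\quad o_4=\kappa\gamma_2u,\quad o_1=Fo_3,\quad o_2=Fo_4,\quad o_0=\kappa\gamma_1\gamma_2,$$
and by $f=\alpha\psi$ on block 6. By (T1), $|f|\le4\sqrt\kappa$ on the first five blocks. For large $d$ we can therefore choose $\alpha\in[0,\sqrt\rho]$ so that $P^of^2=\rho$. Then $f\ge-1$ and $P^of=0$, so $Q=(1+f)P^o$ is feasible and $Q^{\otimes2}M=\rho$.

Since $\mathbb E\,uu^\top=I$,
$$\mathbb E[o_0\,o_3o_4^\top]=\kappa^3d^{-1/2}\beta,\qquad\mathbb E[o_0\,o_1o_2^\top]=\Theta .$$
With $w=1+f$, every policy has, against this prior,
$$\mathbb E[aB]\le\sum_{\xi_1,\xi_2}P^o(\xi_1)P^o(\xi_2)\,\Big|\mathbb E\Big[w(\xi_1)w(\xi_2)\sum_{\xi_3}Q(\xi_3)B\Big]\Big| .$$
Terms odd in $\gamma_1$ or in $\gamma_2$ have mean zero. On blocks $(1,2)$, the inner expectation is thus
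$$\tfrac16\,\mathbb E\big[(1+\omega_1o_1(x))(1+\omega_2o_2(y))(\operatorname{avg}_zY_{xyz}-\omega_1\omega_2o_0)\big]=\tfrac16\operatorname{avg}_zZ_{xyz}.$$
On blocks $(3,4)$ it is $\frac\kappa6\mathbb E[o_0o_3(x)o_4(y)]=\frac16\kappa^4d^{-1/2}\beta_{xy}$. Each pair of blocks has mass $1/36$. By (T3),
$$\mathbb ES\le-\kappa^{-6}\rho+(\kappa^4\bar\beta+d^{-1/2})/216 .$$

**A policy for the agent.** Choose $a$ with mean $\kappa(F\Sigma F)_{xy}$ on blocks $(1,2)$, and with mean $\Sigma_{xy}$ on blocks $(3,4)$. For large $d$ these means lie in $[-1,1]$, by (T1).

Let $Q=(1+f)P^o$ be any feasible law, and put
$$p_{xy}=\kappa(F\Sigma F)_{xy}(1+e_1(x))(1+e_2(y)).$$
Then $\|p\|\le C$. Summing over the signs gives
$$216\,\mathbb E[aB]=\operatorname{avg}\big[p_{xy}(1+e_5(z))(\Theta_{xy}+Z_{xyz})\big]+\frac{\kappa o_0}{d^2}\big[o_3^\top\Sigma o_4-(Fo_1)^\top\Sigma(Fo_2)\big].\tag{8}$$
We bound three contributions.

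- *Signal.* Orthogonality of $F$ gives $\operatorname{avg}[(F\Sigma F)_{xy}(F\beta F)_{xy}]=\bar\beta$. By (7), $\operatorname{avg}|(1+e_1)(1+e_2)(1+e_5)-1|\le Cr$. By (T1), the part involving $\Theta$ equals $\kappa^4d^{-1/2}(\bar\beta+O(r\log d))$.
- *Noise.* By (T3), $|\operatorname{avg}[pZ]|\le C/d$. By (T3) and Cauchy–Schwarz, $|\operatorname{avg}[p\,e_5Z]|\le\sqrt2\,\|e_5\|\,\|p\|/d\le Cr/d$.
- *Mismatch.* By (7) and (T2), the last term of (8) is at most $Cr\|\Sigma\|_{\rm op}/d\le Cr/\sqrt d$ in absolute value.

Together with (6), these bounds give
$$\mathbb ES\ge-\kappa^{-6}\rho+\kappa^4\bar\beta/216+\kappa^{-6}r^2-Cr-Cd^{-1/2}.$$
Completing the square shows that $\kappa^{-6}r^2-Cr\ge-C^2\kappa^6/4$. Since $d^{-1/2}=O(\kappa^6)$, the lemma follows. ∎

By Fact 4 and (T2), the optimal scores under the two priors are separated by at least $c\kappa^5$. Property 1 therefore holds with $\Delta=c\kappa^{11}d^{-1/2}$.

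### C.4 Indistinguishability

**Lemma 6.** For any test making at most $n=d^3$ calls, the acceptance probabilities under the two priors differ by $o(1)$, uniformly over tests.

*Proof.* Change the laws of the $d^2$ entries of $\beta$ from $\nu_0$ to $\nu_1$ one at a time. Consider one change. Call the changing entry $t$, and condition on all the others. For every cell,
$$\Theta_{xy}=\Theta^-_{xy}\pm bt,\qquad b=\kappa^3d^{-3/2},$$
where $\Theta^-_{xy}$ and the sign do not depend on $t$. By Hoeffding's inequality, $\max|\Theta^-_{xy}|\le1/2$ except with probability $2d^2e^{-d/8}$.

On this event, the test can be simulated from $n$ signs $U_1,\dots,U_n$ that are i.i.d. with mean $2bt$ given $t$. When a new entry $Y_{xyz}$ is requested, toss a fair coin. On heads, answer with the next $U_i$ multiplied by the sign of the cell. On tails, answer with an independent sign of mean $2\Theta^-_{xy}$. Answer repeated requests from memory. This simulation is exact however the requests are chosen.

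Under $t\sim\nu_i$, the density of $U$ relative to the uniform law is
$$\int\prod_{l\le n}(1+2btU_l)\,d\nu_i(t)=\sum_{I\subset[n]}(2b)^{|I|}\Big(\int t^{|I|}d\nu_i\Big)\prod_{l\in I}U_l .$$
The terms with $|I|\le k$ agree for $i=0,1$. By Parseval's identity, the two laws are at TV distance at most
$$\Big(\sum_{l>k}\binom nl(2b)^{2l}\Big)^{1/2}\le\Big(\sum_{l>k}(4\kappa^6)^l\Big)^{1/2}\le(2\kappa^3)^k .$$
The total over all changes is at most $d^2\big((2\kappa^3)^k+2d^2e^{-d/8}\big)$. This tends to zero because $k\ge2\log d$ and $\kappa\to0$. ∎

Given $\varepsilon$, take the largest $d=4^j$ with $\Delta\ge20\varepsilon$. Then $d\ge c\varepsilon^{-2}\log^{-22}(1/\varepsilon)$. Section C.1 gives the lower bound $d^3/10$, which proves Theorem 2 for $H\ge3$.

### C.5 Depths Two and One

**Depth two.** Keep $\Xi$, $M$ and the formulas for $S$ and $R$. Let $\beta$ be a vector of $d$ i.i.d. entries, put $\Theta=\kappa^3d^{-1/2}F\beta$, and draw signs $Y_{xz}$ with mean $\Theta_x$. The bet $a$ is now the sign of $a_2$. For $\xi_2=(5,z,\omega_2)$, put
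$$B=\begin{cases}Y_{xz}-\omega_1\omega_2/\sqrt d&\text{if }\xi_1=(1,x,\omega_1),\\ \kappa\,\omega_1\omega_2/\sqrt d&\text{if }\xi_1=(3,x,\omega_1),\end{cases}$$
and $B=0$ otherwise. Typical instances satisfy (T1) for $F\beta$ and $F\Sigma$, the bound on $\bar\beta$ in (T2), and (T3) without the index $y$.

The adversary uses $o_0=\kappa\gamma_1$, $o_3=\kappa^2\gamma_1\beta$, $o_1=Fo_3$ and $o_2=o_4=0$, and spends the remaining budget on $\psi$. Since $\mathbb E[o_0o_1]/\sqrt d=\Theta$, the inner expectations are $\frac16\operatorname{avg}_zZ_{xz}$ on block 1 and $\frac16\kappa^4d^{-1/2}\beta_x$ on block 3.

The agent uses means $\kappa(F\Sigma)_x$ on block 1 and $\Sigma_x$ on block 3. With $p_x=\kappa(F\Sigma)_x(1+e_1(x))$, identity (8) becomes
$$36\,\mathbb E[aB]=\operatorname{avg}\big[p_x(1+e_5(z))(\Theta_x+Z_{xz})\big]+\frac{\kappa o_0}{\sqrt d}\operatorname{avg}\big[\Sigma_x(o_3-Fo_1)_x\big].$$
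The signal term is as before. The noise term is at most $C/d+Cr/\sqrt d$, and the mismatch term is at most $Cr/\sqrt d$. So Lemma 5 holds with $36$ in place of $216$.

In Lemma 6 we now have $b=\kappa^3/d$, so its proof applies with $n=d^2$. The lower bound is $d^2/10$.

**Depth one.** Let $P^o$ be uniform on $N\ge\rho$ points. Under prior 1, the return is always 1. Under prior 0, it is 0 at one uniformly random point $x$ and 1 elsewhere.

The law $(1-t)P^o+t\delta_x$ is feasible for $t=\sqrt{\rho/N}$, so property 1 holds with $\Delta=t/2$. A test making at most $N/2$ calls finds $x$ with probability at most $1/2$, which gives property 2. Taking $N=\lfloor\rho/(40\varepsilon)^2\rfloor$ completes the proof of Theorem 2. ∎
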